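# Three Classes Suffice: Computational Lower Bounds for Online Multi-class Learning with Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online linear classification in which the learner is told only whether its prediction was right. With two classes, potential-based algorithms have mistake bounds that depend on the hinge loss and complexity of a comparator, but not on the number of trials $T$. With more classes, all known polynomial-time algorithms pay an extra term of order at least $\sqrt T$. We show that this term is unavoidable already with three classes. Assuming that learning parity with noise takes time $2^{n^{1-o(1)}}$, every polynomial-time learner can be forced to exceed any constant multiple of the hinge loss by $K\sqrt{dT}/T^{o(1)}$ mistakes, for $K\ge3$ classes in dimension $d$. Banditron and the exponential gradient algorithm match this in $K$, $d$ and $T$, up to a factor $T^{o(1)}$. The proof also shows that an intersection of two halfspaces is hard to learn even when its hinge loss tends to zero. For learners that access the potential through an oracle, we prove an unconditional lower bound on separable data that is tight up to a constant.

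## 1 Introduction

We consider online learning with $K$ classes under partial, or bandit, feedback. Wang et al. (2010) sought, for any convex potential $\Phi$, a mistake bound of the form

$$\mathrm E[M]\le \alpha\,\Phi(U)+\beta\,L(U), \tag{1}$$

where $L(U)$ is the cumulative hinge loss of a linear classifier $U$. For $K=2$, Perceptron and Winnow give (1). For larger $K$, the analysis leaves an exploration term of order $\sqrt T$. Learners with unlimited computation do not need this term (Filmus et al., 2024). The question is whether efficient learners do, and from how many classes on.

We show that they need it from three classes on. Our main result (Theorem 2) assumes the hardness of learning parity with noise. For every polynomial-time learner and every $K\ge3$, it gives i.i.d. data in $\{\pm1\}^d$ and a classifier $U$, with columns of norm $T^{o(1)}$, such that

$$\mathrm E[M]\ \ge\ e^{(\ln T)^{c}}\,\mathrm E[L(U)]+\frac{K\sqrt{dT}}{T^{o(1)}}$$

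for an absolute constant $c>0$. The learner may use any representation. Thus (1) cannot be achieved efficiently for three classes, even if $\alpha$ is any polynomial in the dimension and $\beta$ is any constant.

Known hardness results for intersections of halfspaces cannot give this. A class is an intersection of $K-1$ halfspaces, and superpolynomial hardness is known only when their number grows. We use instead a feature of three-class problems: an example outside class 1 needs only one of the other two scores to be accurate. If these scores have independent errors, then the expected loss is controlled by the *square roots* of the errors. We show that, in this sense, the parity of $n$ bits can be approximated by random polynomials of degree $n^{1-\Omega(1)}$.

Our second result (Theorem 1) concerns algorithms that work for an arbitrary potential, and it needs no assumption. Suppose the data are separable by some $U$ with $\Phi(U)\le D$. A learner that evaluates the potential, its conjugate or their gradients at most $e^{D/1000}$ times can be forced to make $\Omega(\sqrt{KDT})$ mistakes. The algorithm of Wang et al. attains this rate with one evaluation per trial.

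Section 2 discusses earlier work. Section 3 treats general potentials first and then all efficient algorithms. Section 4 states what remains open.

## 2 Related Work

Kakade et al. (2008) introduced Banditron and asked whether efficient algorithms can match the mistake bounds of inefficient ones. Wang et al. (2010) extended Banditron to general potentials, including the entropy. Later algorithms exceed a surrogate loss by roughly $\sqrt T$ (Beygelzimer et al., 2017; Foster et al., 2018; van der Hoeven, 2020). On separable data, Beygelzimer et al. (2019) obtained a bound independent of $T$, but it is quasi-polynomial in the inverse margin for fixed $K$. Without computational limits, partial feedback multiplies the optimal mistake bound by only $O(K)$ (Filmus et al., 2024).

The known obstacles are more limited. Beygelzimer et al. (2019) proved that finding a consistent linear classifier is NP-hard, and gave a lower bound for algorithms that ignore their mistakes. Van der Hoeven et al. (2021) proved an $\Omega(\sqrt T)$ bound for a different feedback graph. Shibukawa et al. (2025) point out that it does not apply to bandit feedback, and leave the optimality of $\sqrt T$ open.

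Hardness of improperly learning intersections of halfspaces is known for polynomially many halfspaces (Klivans & Sherstov, 2009) and for slowly growing numbers (Daniely & Vardi, 2021; Tiegel, 2024). The case of two is a long-standing problem (Diakonikolas et al., 2025; Alman et al., 2026). Agnostic hardness for one halfspace (Daniely, 2016) necessarily uses classifiers of large hinge loss, so it does not bear on (1).

We borrow several techniques. The tradeoff between exploration and rare examples comes from apple tasting (Helmbold et al., 2000). Hiding a direction from an oracle goes back to Nemirovski and Yudin (1983). Grouping noisy parities and lifting a polynomial approximation to a halfspace follows Daniely (2016). Low-degree polynomials that agree with parity on most inputs, and error reduction by majority, are classical (Aspnes et al., 1994; Alman & Williams, 2015). Those constructions control the probability of an error, whereas we must also control its size and sign.

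## 3 Lower Bounds for Multi-class Learning with Partial Feedback

We begin with the setting and the upper bound that both results match.

### 3.1 The Setting and the Potential-based Upper Bound

In trial $t$ the learner receives $\mathbf x_t\in\mathbb R^d$, predicts $\widetilde y_t\in\{1,\dots,K\}$ and observes $[\widetilde y_t=y_t]$. Let $M$ be its number of mistakes in $T$ trials. For $U=(\mathbf u_1,\dots,\mathbf u_K)\in\mathbb R^{d\times K}$, put

$$\ell_t(U)=\max\Big(0,\ 1+\max_{k\ne y_t}\mathbf u_k^\top\mathbf x_t-\mathbf u_{y_t}^\top\mathbf x_t\Big),\qquad L(U)=\sum_{t=1}^T\ell_t(U).$$

A *$\rho$-potential* is a closed function $\Phi$ with minimum $0$ that is $\rho$-strongly convex with respect to some norm $\|\cdot\|$. We require the dual norm to satisfy $\|\mathbf x_t\delta^\top\|_*\le|\delta|_2$ for all $t$ and all $\delta\in\mathbb R^K$. We write $\Phi^*$ for the conjugate of $\Phi$ and $\mathbf 1_k$ for the $k$th basis vector of $\mathbb R^K$.

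The algorithm of Wang et al. starts from $\theta^0=0$ and uses the weights $W^{t-1}=\nabla\Phi^*(\theta^{t-1})$. Let $\widehat y_t$ be the class of highest score. The algorithm draws $\widetilde y_t$ from $p_k=(1-\gamma)[k=\widehat y_t]+\gamma/K$ and sets

$$\theta^t=\theta^{t-1}-\eta\,\mathbf x_t\delta_t^\top,\qquad \delta_t=\mathbf 1_{\widehat y_t}-\mathbf 1_{\widetilde y_t}[\widetilde y_t=y_t]/p_{\widetilde y_t}.$$

The following is a tuned form of their Theorem 1.

**Proposition 1.** *For every $\rho$-potential and $D>0$, one can choose $\gamma$ and $\eta$ so that $\mathrm E[M]\le 2L(U)+6\sqrt{KDT/\rho}$ for every fixed sequence and every $U$ with $\Phi(U)\le D$.*

*Proof.* Rescale so that $\rho=1$. We may assume $T\ge8KD$, since otherwise the bound exceeds $T$. Take $\gamma=\sqrt{2KD/T}\le1/2$ and $\eta=\gamma/(2K)$. The standard regret bound for this update is

$$\sum_t\langle W^{t-1}-U,\mathbf x_t\delta_t^\top\rangle\le \frac D\eta+\frac\eta2\sum_t|\delta_t|_2^2 .$$

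Given the past, $\delta_t$ has mean $\mathbf 1_{\widehat y_t}-\mathbf 1_{y_t}$. If $\widehat y_t\neq y_t$, the $t$th term on the left has mean at least $1-\ell_t(U)$, and $|\delta_t|_2^2$ has mean $1+K/\gamma$. Otherwise these means are $0$ and at most $2\gamma$. So the expected number of trials with $\widehat y_t\ne y_t$ is at most $2L(U)+4KD/\gamma+\gamma T$. Exploration adds at most $\gamma T$ mistakes. □

Suppose that $\mathbf x_t\in\{\pm1\}^d$ and $|\mathbf u_k|_2\le B$ for all $k$. Banditron uses $\Phi(U)=\frac d2|U|_F^2$, so $D=KdB^2/2$. The exponential gradient algorithm uses the entropy, the features $(\mathbf x,-\mathbf x)$ and mass $B\sqrt d\ge|\mathbf u_k|_1$ per class, so $D=KdB^2\ln(2d)$. Both have $\rho=1$ and therefore satisfy

$$\mathrm E[M]\le 2L(U)+6KB\sqrt{dT\ln(2d)}. \tag{2}$$

In both lower bounds most labels equal $1$. Call a trial *rare* if $y_t\ne1$, a *probe* if $\widetilde y_t\ne1$, and *active* if it is rare or a probe. We will use the following consequence of Chebyshev's inequality:

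$$\Pr\big[\mathrm{Binomial}(T,2m/T)<m\big]\le 2/m\le1/8\qquad(16\le m\le T/2). \tag{3}$$

### 3.2 A Lower Bound for General Potentials

A *black-box learner* knows $K,d,T$ and $D$. It accesses the potential through an oracle that returns the values and subgradients of $\Phi$ and $\Phi^*$ at any requested matrix. Its computation is otherwise unlimited.

Our potential looks Euclidean except near one hidden direction. For $H\in\mathbb R^{d\times K}$ and $\lambda>0$, define

$$F(V,c)=\tfrac12\big[(|V|_F+|c|)^2+c^2\big],\qquad \Phi_H(W)=\min_{c\in\mathbb R}F(W-cH/\lambda,\ c).$$

Call $\theta$ *blind* if $|\langle\theta,H\rangle|\le\lambda|\theta|_F$.

**Lemma 1.** *We have $\Phi_H=\frac12\|\cdot\|^2$ for some norm, and $\Phi_H$ is $\frac19$-strongly convex with respect to that norm. At a blind point, the oracle for $\Phi_H$ gives the same answers as the oracle for $\frac12|\cdot|_F^2$.*

*Proof.* The function $\sqrt{2F}$ is a norm, and $\sqrt{2\Phi_H}$ is its quotient under the map $(V,c)\mapsto V+cH/\lambda$. With $a=|V|_F$ and $b=|c|$,

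$$F-\tfrac16(a^2+b^2)=\tfrac13a^2+ab+\tfrac56b^2 .$$

The right side is convex and nondecreasing in $a,b\ge0$, hence convex in $(V,c)$. Since $2F\le3(a^2+b^2)$, the function $F$ is $\frac19$-strongly convex with respect to $\sqrt{2F}$. Applying this to the minimizers for two matrices gives the same property for $\Phi_H$.

Taking $c=0$ gives $\Phi_H\le\frac12|\cdot|_F^2$, and hence $\Phi_H^*\ge\frac12|\cdot|_F^2$. Moreover,

$$\Phi_H^*(\theta)=\sup_{a,b\ge0}\Big\{a|\theta|_F+b\,|\langle\theta,H\rangle|/\lambda-\tfrac12\big[(a+b)^2+b^2\big]\Big\}.$$

For blind $\theta$ this is at most $\frac12|\theta|_F^2$, so equality holds. Fenchel's inequality then gives $\Phi_H(\theta)=\frac12|\theta|_F^2$.

At such a point, the convex function $\Phi_H$ touches $\frac12|\cdot|_F^2$ from below, and the differentiable function $\Phi_H^*$ touches it from above. Both therefore have gradient $\theta$. □

**Theorem 1.** *Let $K\ge3$, $D\ge1000$, $T\ge KD$ and $d=T+1$. Consider a black-box learner that makes at most $e^{D/1000}$ oracle calls. There are a sequence of examples, a $\frac19$-potential $\Phi$, and a classifier $U$ with $\Phi(U)\le D$ and $L(U)=0$, such that*

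$$\mathrm E[M]\ge\sqrt{KDT}/500 .$$

*Proof.* Put $\lambda^2=D/41$, $m=\lfloor\lambda\sqrt{KT}/10\rfloor$ and $\pi=2m/T$. The hypotheses give $m\ge\lambda^2\ge16$, $m\ge\lambda\sqrt{KT}/20$ and $\pi<1$.

Let $\mathbf e_0,\dots,\mathbf e_T$ be the standard basis of $\mathbb R^d$, and let $\mathbf x_t=(\mathbf e_0+\mathbf e_t)/\sqrt2$. The labels are independent. Each equals $1$ with probability $1-\pi$ and is otherwise uniform on $\{2,\dots,K\}$. If trial $t$ is rare, let row $t$ of $H$ be $\mathbf 1_{y_t}-\frac1{K-1}\sum_{k\ge2}\mathbf 1_k$. All other rows are zero.

Every matrix $\mathbf x_t\delta^\top$ is blind, so $\Phi_H$ is a $\frac19$-potential. The classifier $U=\sqrt2\,(4H+\mathbf e_0\mathbf 1_1^\top)$ has zero loss. Taking $c=4\sqrt2\lambda$ shows that $\Phi_H(U)\le(1+4\lambda)^2+16\lambda^2\le D$.

Run the learner with the Euclidean oracle, and stop after the $m$th active trial or after trial $T$. At any time, let $\bar H$ be the conditional mean of $H$ given the learner's coins, its feedback so far, and the set of rare trials. Under this conditioning the labels remain independent.

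Row $t$ of $\bar H$ is zero unless trial $t$ was a rare probe, and it does not change after that trial. A rare probe is correct with probability $1/(K-1)$, and its row then has squared norm $(K-2)/(K-1)\ge1/2$. Otherwise the squared norm is $1/((K-1)(K-2))$. Its mean is thus $1/(K-1)$.

There are at most $m$ probes, each chosen independently of the current label. So at the end of the run,

$$\mathrm E|\bar H|_F^2\le\frac{\pi m}{K-1}\le\frac{3m^2}{KT}\le0.03\,\lambda^2 .$$

With probability at least $7/8$ we therefore have $|\bar H|_F\le\lambda/2$ throughout. In that case at most $\lambda^2/2\le m/2$ probes are correct.

Now consider a query $\theta$ with rows $\theta_t$. Under the conditioning, $\langle\theta,H-\bar H\rangle$ is a sum of independent centered terms, and the $t$th term has a range of length at most $\sqrt2|\theta_t|_2$. By Hoeffding's inequality, the sum exceeds $\lambda|\theta|_F/2$ in absolute value with probability at most $2e^{-\lambda^2/4}$. Over all queries, these probabilities add up to at most $2e^{D/1000-D/164}\le1/8$.

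Combining these bounds with (3), with probability at least $5/8$ all queries are blind, there are $m$ active trials, and at least $m/2$ of them are mistakes. By Lemma 1, the run with the true oracle is then identical up to the stopping time. So $\mathrm E[M]\ge5m/16\ge\sqrt{KDT}/500$ on average over the labels, and hence for some fixed labels. □

For $T\le e^{D/1000}$, Proposition 1 and Theorem 1 show that the algorithm of Wang et al. is optimal in this model, up to an absolute constant.

### 3.3 Approximating Parity in the Square-root Mean

Theorem 1 leaves room for algorithms designed for one potential, such as the entropy. To exclude these we need polynomials that approximate parity and carry their own error bounds.

The *weight* of a polynomial is the sum of the absolute values of its coefficients. An *$(r,\varepsilon)$-bracket* for a $\pm1$-valued function $f$ on a cube $\{\pm1\}^n$ is a random pair $(P,Q)$ of polynomials of degree at most $r$ such that:

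1. every realization satisfies $|P(z)-f(z)|\le Q(z)$ for all $z$;
2. $\mathrm E\sqrt{Q(z)}\le\varepsilon$ for all $z$;
3. in every realization, the weights of $P$ and $Q$ sum to at most $36^{2r-2}$.

A single variable, or the constant $1$, has a $(1,0)$-bracket.

The square root matters. If $\mathrm E\,Q(z)<1$ for all $z$, then $\mathrm E P$ has the sign of $f$ everywhere, which for parity requires full degree.

**Lemma 2.** *Let $N$ be a multiple of $32$, let $q=31N/32$, and let $\varepsilon\le1/100$. If $f_1,\dots,f_N$ have $(r,\varepsilon)$-brackets, then $\prod_if_i$ has a $\big(qr,\ (1+\varepsilon)^N-1+e^{-N/8}\big)$-bracket.*

*Proof.* Take independent brackets $(P_i,Q_i)$ and independent uniform signs $\sigma_i$. Write $e_j$ for the $j$th elementary symmetric polynomial. Put $V_i=1-\sigma_iP_i+2Q_i$ and

$$P=\Big(\prod_i\sigma_i\Big)\sum_{j=0}^{q-1}e_j(\sigma_1P_1-1,\dots,\sigma_NP_N-1),$$

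$$Q=\sum_{j=1}^{q-1}e_j(Q_1,\dots,Q_N)+e_q(V_1,\dots,V_N).$$

Both have degree at most $qr$.

Fix $z$. Let $a_i=\sigma_if_i-1\in\{0,-2\}$ and $\Delta_i=\sigma_i(P_i-f_i)$. Then $|\Delta_i|\le Q_i$ and

$$|a_i|+Q_i\le V_i\le|a_i|+3Q_i. \tag{4}$$

Let $b$ be any subvector of $a$, with $h$ nonzero entries. Expand $(1+x)^h$ around $0$ and evaluate at $x=-2$. For $j\ge1$, Taylor's theorem gives

$$\Big|\prod_i(1+b_i)-\sum_{l<j}e_l(b)\Big|\le2^j\binom hj=e_j(|b|). \tag{5}$$

Here $|b|$ is taken entrywise, and the product on the left equals $\pm1$. Next,

$$\sum_{j<q}e_j(a+\Delta)=\sum_{|I|<q}\Big(\prod_{i\in I}\Delta_i\Big)\sum_{l<q-|I|}e_l(a_{I^c}).$$

By (5), the term $I=\emptyset$ differs from $\prod_i\sigma_if_i$ by at most $e_q(|a|)$. Each other term has absolute value at most $\big(1+e_{q-|I|}(|a_{I^c}|)\big)\prod_{i\in I}Q_i$. Summing and using (4),

$$\Big|P-\prod_if_i\Big|\le\sum_{j=1}^{q-1}e_j(Q_1,\dots,Q_N)+e_q(|a_1|+Q_1,\dots,|a_N|+Q_N)\le Q .$$

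For the second condition, note that $|a_i|$ is uniform on $\{0,2\}$. So (4) gives $\mathrm E\sqrt{V_i}\le1/\sqrt2+\sqrt3\,\varepsilon\le0.73$. By subadditivity of the square root and independence,

$$\mathrm E\sqrt Q\le(1+\varepsilon)^N-1+\binom Nq0.73^q .$$

The last term is at most $e^{0.14N}e^{-0.30N}\le e^{-N/8}$.

Finally, let $w=36^{2r-2}$. Each of $\sigma_iP_i-1$, $Q_i$ and $V_i$ has weight at most $3w$. So the total weight is at most $3\cdot2^N(3w)^q\le(36w)^q\le36^{2qr-2}$. □

Lemma 2 saves a constant fraction of the degree but increases the error. A majority vote reduces it again.

**Lemma 3.** *If $f$ has an $(r,\varepsilon)$-bracket with $\varepsilon\le1$, then it has a $(3r,4\varepsilon^2)$-bracket.*

*Proof.* Take three independent brackets and put

$$P=\tfrac12(P_1+P_2+P_3-P_1P_2P_3),\qquad Q=Q_1Q_2+Q_1Q_3+Q_2Q_3+Q_1Q_2Q_3 .$$

Write $P_i=f+\Delta_i$. Since $f^2=1$,

$$P-f=-\tfrac12f(\Delta_1\Delta_2+\Delta_1\Delta_3+\Delta_2\Delta_3)-\tfrac12\Delta_1\Delta_2\Delta_3 .$$

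Thus $|P-f|\le Q$, and $\mathrm E\sqrt Q\le3\varepsilon^2+\varepsilon^3\le4\varepsilon^2$. The total weight is at most $6\cdot36^{6r-6}\le36^{6r-2}$. □

**Proposition 2.** *There is a constant $\kappa\in(0,1)$ such that, for all large $n$, every product of at most $n+1$ variables has an $(r,\varepsilon)$-bracket with $r=\lfloor n^{1-\kappa}\rfloor$ and $\varepsilon=e^{-n^\kappa}$.*

*Proof.* Fix a multiple $N\ge100$ of $32$ so large that $\varepsilon_0=e^{-N/8}$ satisfies $4(3N)^{128}\varepsilon_0\le1$. When $\varepsilon_0\le\varepsilon\le1/N$, Lemma 2 turns the error bound $\varepsilon$ into at most $3N\varepsilon$.

A *stage* consists of $64$ nested levels of Lemma 2, followed by one use of Lemma 3. It forms the product of $C=N^{64}$ functions. Suppose these have $(r,\varepsilon_0)$-brackets. During the $64$ levels, the error is at most $(3N)^{64}\varepsilon_0\le1/N$. After Lemma 3 it is at most $4(3N)^{128}\varepsilon_0^2\le\varepsilon_0$. The resulting degree is $3(31/32)^{64}Cr\le Cr/2$.

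Pad the given product with ones and apply $\lceil\log_C(n+1)\rceil$ stages. With $\kappa=\frac14\log_C2$, this gives error $\varepsilon_0$ and degree $O(n^{1-4\kappa})$.

Now apply Lemma 3 another $i$ times, where $n^\kappa\le2^i<2n^\kappa$. Each use squares $4\varepsilon$, and $4\varepsilon_0\le1/e$. So the error falls to at most $e^{-n^\kappa}$. The degree grows by the factor $3^i\le4n^{2\kappa}$, and ends at $O(n^{1-2\kappa})$. □

### 3.4 A Lower Bound for All Efficient Algorithms

A possibly randomized learner is *efficient* if, given $K,d,T$ and examples in $\{\pm1\}^d$, it runs in time $(KdT)^{O(1)}$.

For $s\subseteq\{1,\dots,n\}$, let $f_s(z)=z_{n+1}\prod_{i\in s}z_i$. A *noisy parity sample* is a vector $z\in\{\pm1\}^{n+1}$ whose first $n$ coordinates are uniform, and whose last coordinate is chosen so that $f_s(z)=1$ with probability $7/8$, independently of the first $n$.

**Assumption 1.** *For every $a<1$ and all large $n$, no randomized circuit of size $2^{n^a}$ distinguishes, with advantage $1/10$, independent noisy parity samples with a common uniformly random $s$ from independent uniform vectors.*

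This is the usual subexponential hardness assumption for learning parity with noise. The best known algorithm takes time $2^{O(n/\log n)}$ (Blum et al., 2003). We use the assumption only for $a=1-\kappa/4$.

A *block* $Z=(z^1,\dots,z^n)$ consists of $n$ samples. Put $g(Z)=\frac2n\sum_if_s(z^i)$, which has mean $3/2$. We use two distributions on blocks.

- $\mathcal P_s$ is the law of a block of noisy parity samples conditioned on $g\ge1$. By Hoeffding's inequality, the excluded event has probability at most $e^{-n/32}$.
- $\mathcal N_s$ is obtained from $\mathcal P_s$ by negating the last coordinate of every sample. Under it, $g\in[-2,-1]$.

With $r$ as in Proposition 2, let $\phi(Z)\in\{\pm1\}^{d_0}$ list the monomials of degree at most $r$ in each sample, including the constant. This map does not depend on $s$, and $d_0\le n(n+2)^r$. Put $\Lambda=4\cdot36^{2r}$ and $\varepsilon_1=2\sqrt n\,e^{-n^\kappa}$.

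**Lemma 4.** *For all large $n$ and every $s$, there are two linear functions $S_2,S_3$ of $\phi(Z)$, each of weight at most $\Lambda$, with the following properties. Give classes $1,2,3$ the scores $0,S_2,S_3$.*

*(a) Under $\mathcal P_s$, label $1$ has hinge loss zero.*

*(b) Under $\mathcal N_s$, label each block by whichever of classes $2$ and $3$ scores higher, breaking ties toward $2$. The expected hinge loss is at most $4\varepsilon_1$.*

*Proof.* Take a bracket $(P,Q)$ for $f_s$ from Proposition 2, and let

$$A(Z)=\frac2n\sum_i(P+Q)(z^i).$$

Then $A=g+\Delta$, where $0\le\Delta\le\frac4n\sum_iQ(z^i)$. Hence $\mathrm E\sqrt\Delta\le\varepsilon_1$ for every $Z$. Let $A'=g+\Delta'$ come from an independent bracket. Set $S_2=-2A$ and $S_3=-A'$.

Under $\mathcal P_s$ we have $A,A'\ge1$, which proves (a) for every realization.

Under $\mathcal N_s$, put $h=-g\in[1,2]$. The scores are $0$, $2h-2\Delta$ and $h-\Delta'$. Label $2$ has loss at most $\max(0,1-h+2\Delta)\le2\Delta$. Label $3$ has loss at most $1+h+\Delta'\le3+\Delta'$.

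The label with the higher score has the smaller loss, which is therefore at most the geometric mean $\sqrt{2\Delta(3+\Delta')}$. By independence, its expectation over the brackets is at most $\sqrt2\,\varepsilon_1(\sqrt3+\varepsilon_1)\le4\varepsilon_1$ for every $Z$. Averaging over $Z$, some realization satisfies (b). □

**Theorem 2.** *Suppose Assumption 1 holds. Let $c=\kappa/2$, and put*

$$G=e^{(\ln T)^{1-c}},\qquad \beta=e^{(\ln T)^c}.$$

*For every efficient learner, the following holds for all large $T$. For all $K\ge3$ and $d\ge G$ with $K^2d\le T$, there are a distribution on $\{\pm1\}^d\times\{1,\dots,K\}$ and a classifier $U$ with $\max_k|\mathbf u_k|_2\le G$ such that, on $T$ independent examples,*

$$\mathrm E[M]\ \ge\ \beta\,\mathrm E[L(U)]+\frac{K\sqrt{dT}}{G}.$$

*Proof.* We place many independent copies of Lemma 4 in one problem, and show that each copy causes many mistakes.

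*Parameters.* Take $n=\lceil(\ln T)^{1/(1-c)}\rceil$, $l=\lceil\log_2K\rceil$ and $d_1=d_0+l$. Since $1-\kappa<(1-c)^2$, we have $n^{1-\kappa}\ln n=o((\ln T)^{1-c})$. So for large $T$,

$$256\,d_1\le G,\qquad(2l+1)\Lambda\le G,\qquad 32\,\beta\varepsilon_1\le1,\qquad Te^{-n/32}\le0.01. \tag{6}$$

Also, any fixed power of $T$ is eventually smaller than $2^{n^{1-\kappa/4}}$.

Let $R$ be the largest power of two with $Rd_1\le d$, and let $J=\max(1,\lfloor(K-1)/4\rfloor)$. Then $R\ge d/(2d_1)$ and $J\ge K/8$. Put

$$m=\Big\lfloor\tfrac18\sqrt{KT/(RJ)}\Big\rfloor,\qquad\pi=2mRJ/T .$$

Since $K^2d\le T$, we have $\pi\le1/4$, and $m\ge16$ for large $T$.

*The distribution.* There are $RJ$ *tasks* $(i,j)$, with $i\le R$ and $j\le J$. Each has an independent uniform secret $s$. For each $i$, draw $2J$ distinct classes uniformly from $\{2,\dots,K\}$, and give one ordered pair of them to each task $(i,j)$. The pair plays the roles of classes $2$ and $3$ in Lemma 4. Given the pairs of all other tasks, a task's own pair is uniform over at least $K+1-2J\ge K/2$ free classes.

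Let $\mathbf h_1,\dots,\mathbf h_R\in\{\pm1\}^R$ be the rows of a Hadamard matrix. Let $\mathbf b_1,\dots,\mathbf b_J\in\{\pm1\}^l$ be distinct.

To draw an example, choose a task $(i,j)$ uniformly. With probability $1-\pi$, draw $Z\sim\mathcal P_s$ and use label $1$. Otherwise draw $Z\sim\mathcal N_s$ and use the label from Lemma 4(b). The instance is

$$\mathbf x=\mathbf h_i\otimes(\phi(Z),\mathbf b_j),$$

padded with ones to length $d$.

*The comparator.* For each $i$ and class $k$, let $\mathbf v_{i,k}\in\mathbb R^{d_1}$ represent the following linear function of $(\phi(Z),\mathbf b)$.

- For class $1$, it is $0$.
- For a class in the pair of task $(i,j)$, it is that class's score from Lemma 4 minus $\Lambda(l-\mathbf b_j^\top\mathbf b)$.
- For any other class, it is $-1$.

Put $\mathbf u_k=\frac1R\sum_i\mathbf h_i\otimes\mathbf v_{i,k}$, padded with zeros. By orthogonality, the score of class $k$ on task $(i,j)$ is given by $\mathbf v_{i,k}$, and

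$$|\mathbf u_k|_2\le\max_i|\mathbf v_{i,k}|_2\le(2l+1)\Lambda\le G.$$

On each task, every class other than $1$ and the task's own pair scores at most $-1$. So the losses are those of Lemma 4. For every choice of secrets and pairs,

$$\mathrm E[L(U)]\le4\varepsilon_1\pi T=8\varepsilon_1mRJ. \tag{7}$$

*The reduction.* Fix a task $\tau$, and fix the secrets and pairs of all other tasks. We claim that the learner makes at least $m$ mistakes on $\tau$ with probability at least $1/2$. This probability includes the choice of $\tau$'s secret and pair. Consider the following test.

> **Algorithm 1** Test for noisy parity samples
>
> 1. Run the learner for $T$ trials. Choose each trial's task, and whether it is rare, as above.
> 2. On tasks other than $\tau$, generate examples and feedback from the fixed data.
> 3. On task $\tau$, form $Z$ from $n$ fresh input samples, negating their last coordinates if the trial is rare. Answer "wrong" exactly when the trial is active.
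> 4. Draw the pair of $\tau$ uniformly from the free classes. Call a trial of $\tau$ a *hit* if it is rare and its prediction lies in this pair.
> 5. Accept if $\tau$ has at least $m$ active trials and none of the first $m$ is a hit.

The test is a randomized circuit of size $T^{O(1)}$, up to sampling error $0.01$. Indeed, the rare labels of each other task are given by a fixed threshold function of $\phi(Z)$, which can be built into the circuit.

Suppose first that the input samples are uniform. Negating a coordinate does not change their law. So on task $\tau$, the current prediction is independent of whether the current trial is rare. The first $m$ probes of $\tau$ therefore include at most $\pi m$ rare trials in expectation.

The pair is drawn afterwards, so each of these is a hit with probability at most $4/K$. A hit among the first $m$ active trials is among the first $m$ probes. The probability of such a hit is thus at most

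$$\frac{4\pi m}K=\frac{8m^2RJ}{KT}\le\frac18 .$$

By (3), task $\tau$ has at least $m$ rare trials with probability at least $7/8$. Hence the test accepts with probability at least $3/4$.

Now suppose the inputs are noisy parity samples. By Assumption 1, the test accepts with probability at least $3/4-1/10-0.02$. Conditioning all input blocks on $g\ge1$ changes this by at most $0.01$, by (6). So the probability remains above $1/2$, and the instances now have exactly the intended distribution.

Before the first hit, the simulated feedback is also correct, because a rare label of $\tau$ always lies in its pair. On acceptance, the real run therefore agrees with the simulation through the $m$th active trial of $\tau$, and all $m$ of these trials are mistakes. This proves the claim.

*Conclusion.* Sum over the tasks and average. For some fixed secrets and pairs, $\mathrm E[M]\ge mRJ/2$. By (6) and (7),

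$$\mathrm E[M]-\beta\,\mathrm E[L(U)]\ge\frac{mRJ}4\ge\frac{\sqrt{KTRJ}}{64}\ge\frac{K\sqrt{dT}}{256\sqrt{d_1}}\ge\frac{K\sqrt{dT}}G .\qquad\square$$

Since $G=T^{o(1)}$, the upper bound (2) with $B=G$ matches Theorem 2 up to a factor $T^{o(1)}$. So neither Banditron nor the exponential gradient algorithm can be improved by a polynomial factor in this range. Taking $K=3$ and $d=\lceil G\rceil$ gives the following.

**Corollary 1.** *Under Assumption 1, there are no constants $a,b,\epsilon>0$ and efficient three-class learner such that, for all $d$ and $T$, all sequences in $\{\pm1\}^d$ and all $U$,*

$$\mathrm E[M]\le b\,L(U)+b\,\big(d\,(1+|U|_F)\big)^a\,T^{1/2-\epsilon}.$$

The same holds if the learner is told an upper bound $B$ on $|U|_F$ and $B$ replaces $|U|_F$ in the guarantee.

Theorem 3 of Wang et al. (2010) states a bound for the exponential gradient algorithm whose dependence on $T$ disappears when $\gamma=1/T$. Its proof uses $\sum_k|\delta_{t,k}|$ where $\sum_k\delta_{t,k}^2$ is needed. By Corollary 1, no efficient algorithm has a bound of that kind with polynomial dependence on the norm.

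### 3.5 Intersections of Two Halfspaces

The construction also separates one halfspace from two in ordinary supervised learning. For a label $y\in\{\pm1\}$, define the hinge loss of a pair $(\mathbf a,\mathbf a')$ as

$$\max\big(0,\ 1-y\min(\mathbf a^\top\mathbf x,\mathbf a'^\top\mathbf x)\big).$$

**Corollary 2.** *Consider distributions on $\{\pm1\}^d\times\{\pm1\}$ for which some pair with $|\mathbf a|_1,|\mathbf a'|_1\le d$ has expected hinge loss at most $e^{-(\ln d)^c}$. Under Assumption 1, no polynomial-time algorithm finds, for all such distributions and with probability $2/3$, an efficiently computable hypothesis of error at most $1/2-1/\mathrm{poly}(d)$.*

*Proof.* Let $y$ be uniform. Draw $Z\sim\mathcal P_s$ if $y=1$, and $Z\sim\mathcal N_s$ otherwise. Let $\mathbf x$ be $\phi(Z)$, padded to length $d=\lceil e^{n^{1-c}}\rceil$.

The pair $(A,A')$ from the proof of Lemma 4 has zero loss when $y=1$. When $y=-1$, its loss is at most $\min(\Delta,\Delta')\le\sqrt{\Delta\Delta'}$. So some realization has expected loss at most $\varepsilon_1^2\le e^{-(\ln d)^c}$, and its weights are at most $\Lambda\le d$.

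Polynomially many such examples can be generated from noisy parity samples with total error $o(1)$. If the samples are uniform instead, then $y$ is independent of $\mathbf x$. Running the algorithm and testing its hypothesis on fresh examples would distinguish the two cases in time $d^{O(1)}$. This contradicts Assumption 1. □

For a single halfspace, the same promise allows learning to error $o(1)$ in polynomial time, by minimizing the hinge loss.

## 4 Conclusion

Under the hardness of noisy parity, the exploration term of potential-based learning is necessary for every efficient algorithm once there are three classes. The rate $K\sqrt{dT}$ is optimal up to a factor $T^{o(1)}$. For potentials given by an oracle, the rate $\sqrt{KDT}$ is optimal up to a constant, unconditionally and on separable data.

The data in Theorem 2 have small but nonzero hinge loss. We do not settle the exactly separable three-class problem for the Euclidean or entropic potential. That case is closely tied to noiseless learning of two halfspaces with a margin, which remains open.
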